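# When Does Model Uncertainty Vanish in the Cross Section?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang and Shi (2024) measure model uncertainty by the normalized entropy of posterior probabilities over linear factor models. They prove that it vanishes when a fixed list of factors contains a fixed true model. We determine exactly when it vanishes, allowing the number of factors $p$ and the risk prices to change with the sample size $T$. Under conditions on the sample moments that permit dependent and non-Gaussian returns, the measure tends to zero if and only if $\rho=T\,\mathrm{SR}^2/p$ diverges, where $\mathrm{SR}$ is the maximal Sharpe ratio of the candidates. Correct specification, sparsity, and a lower bound on nonzero risk prices are not needed. The expected measure is uniformly $O(1/\sqrt{\log\rho})$, and both this rate and the leading constant of our bound are optimal. When $\rho$ diverges and only $o(p)$ nonzero risk prices are weak, the posterior also misclassifies a vanishing fraction of the factors, relative to the best model the candidates can form.

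*Keywords:* Model Uncertainty, Mixture of g-Priors, Model Selection Consistency, Weak Risk Prices, Omitted Factors

*JEL Classification Codes:* C11, C52, G12

## 1 Introduction

An index of model uncertainty is useful only if we know what makes it small. Huang and Shi (2024), henceforth HS, build such an index by placing a mixture of g-priors on the risk prices in a linear stochastic discount factor (SDF) and computing the entropy of the posterior over models. Their main result, Proposition 5, shows that the posterior selects the true model, so that the index converges to zero. It assumes a fixed number of candidate factors, fixed risk prices, i.i.d. Gaussian returns, and no omitted factors. With omitted factors, their Proposition 7 bounds the index by the fraction of candidates that lie outside the true SDF.

Applications involve many candidates, and some risk prices are barely detectable. Does the index still vanish? How large can weak or omitted factors make it? Which model does the posterior select?

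One number governs the answers: $\rho=T\,\mathrm{SR}^2/p$, the signal available per candidate. We prove three results.

First, the expected index is $O(1/\sqrt{\log\rho})$ uniformly over all risk prices. This finite-sample bound needs only a variance condition on the tangency portfolio and a bound on the conditional density of each factor's $t$-statistic. It applies to the procedure as implemented, with the sample covariance matrix.

Second, if the sample moments also satisfy a conditioning and accuracy requirement, the index vanishes *if and only if* $\rho\to\infty$. In that case the fraction of misclassified factors also vanishes, provided that few risk prices are weak. This contains Proposition 5 of HS. It also replaces their omitted-factor bound by zero whenever some candidate earns a risk premium.

Third, the uniform bound is sharp. Consider i.i.d. Gaussian returns with $p\ge3$, $\mathrm{SR}\le1$, large $\rho$, and variance inflation factors at most $v$. The worst-case expected index has exact order $\min\{1,\sqrt{v/\log\rho}\}$, and the worst-case expected posterior mass outside the top model has exact order $\min\{1,p\sqrt{v/\log\rho}\}$. Over the full class of return distributions that we allow, the leading constant is also optimal.

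**Literature.** The prior comes from Liang, Paulo, Molina, Clyde, and Berger (2008), who study regressions of fixed dimension. For related priors with equal model probabilities, Moreno, Girón, and Casella (2015) find that exact selection succeeds with $T^a$ regressors for $a<1/2$ and fails for $1/2<a<1$; see also Johnson and Rossell (2012). Narisetty and He (2014), Yang, Wainwright, and Jordan (2016), and Rossell (2022) reach larger dimensions with sparser or more diffuse priors, and Rossell allows misspecification. These results concentrate the posterior on a predetermined model under signal-strength conditions. Some such condition is unavoidable, because selection cannot be uniformly consistent (Leeb and Pötscher, 2005). We do not enlarge the range of exact selection. We show that the entropy vanishes without conditions on individual coefficients, and far beyond the $\sqrt T$ barrier.

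The closest results on concentration without correct selection are those of Yang and Zhu (2018) and Huggins and Miller (2023), which follow Berk (1966). They show that the posterior can settle on a randomly chosen member of a fixed collection of equally misspecified models. This conclusion rests on log-likelihood ratios that fluctuate on the scale $\sqrt T$, which excludes the near-ties caused by weak risk prices. Our bounds cover those ties and all $2^p$ models at once. We know of no earlier uniform rate for the posterior entropy in this problem.

Two ideas in the proofs are borrowed. Varying one coordinate while freezing the others is the device behind the isolation lemma of Mulmuley, Vazirani, and Vazirani (1987) and its bounded-density version in Beier and Vöcking (2006). Lemma A.1 uses a relative-entropy argument familiar from exponential weighting (Leung and Barron, 2006).

## 2 Vanishing Model Uncertainty: Theory and Method

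We observe excess returns $f_1,\dots,f_T\in\mathbb R^p$ on the candidate factors. They share a mean $\mu$ and a nonsingular covariance matrix $\Sigma$, but need not be independent. Let $\bar f$ be the sample mean and $S=T^{-1}\sum_t(f_t-\bar f)(f_t-\bar f)^\top$. We assume that $S$ is almost surely invertible. The procedure is invariant to rescaling the factors, so we set $\Sigma_{jj}=1$. Define

$$b^*=\Sigma^{-1}\mu,\qquad \mathrm{SR}^2=\mu^\top\Sigma^{-1}\mu,\qquad \rho=\frac{T\,\mathrm{SR}^2}{p},\qquad L=\log\rho .$$

The SDF $1-(f-\mu)^\top b^*$ prices every candidate. We call $\gamma^*=\{j:b_j^*\neq0\}$ the *projected model*. It is the true model if no factor is omitted. The variance inflation factor of candidate $j$ is $v_j=(\Sigma^{-1})_{jj}$.

### 2.1 Prior Specification and Posterior Probabilities

A model is a set $\gamma\subseteq\{1,\dots,p\}$, with size $p_\gamma$ and inclusion indicators $\gamma_j$. Put

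$$Q_\gamma=T\bar f_\gamma^\top S_\gamma^{-1}\bar f_\gamma,\qquad Q=Q_{\{1,\dots,p\}},\qquad \hat\rho=Q/p,$$

with $Q_\emptyset=0$. HS give all models equal prior probability and make $u=1/(1+g)$ uniform on $(0,1)$. By their equations (9) and (10), with $S$ substituted for $\Sigma$, the joint posterior is

$$\Pi(\gamma,du)\ \propto\ u^{p_\gamma/2}\exp\{(1-u)Q_\gamma/2\}\,du. \tag{1}$$

We write $\langle\cdot\rangle$ for posterior expectation and $H$ for posterior entropy. The symbols $\mathbb P$ and $\mathbb E$ refer to the distribution of the data. The model uncertainty measure and the probability of the top model are

$$\mathcal E=\frac{H(\gamma)}{p\log2},\qquad \Pi_{\max}=\max_\gamma\Pi(\gamma).$$

### 2.2 Assumptions on Returns

**Assumption 1.** For some $K\ge1$, $\ T\operatorname{var}[b^{*\top}\bar f]\le K\,\mathrm{SR}^2$.

Serially uncorrelated returns satisfy this with $K=1$.

**Assumption 2.** For each $j$, the $t$-statistic $x_j=\sqrt T\bar f_j/\sqrt{S_{jj}}$ has a conditional density $\psi_j$ given some $\sigma$-field $\mathcal F_j\supseteq\sigma(S,\bar f_{-j})$, and $D_j=\mathbb E\|\psi_j\|_\infty<\infty$.

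Write $\bar D=p^{-1}\sum_jD_j$. Appendix A.6 verifies two examples.

- Suppose that, given a latent process, returns are independent and Gaussian with covariance matrices $\Sigma_t$. Then $D_j^2\le(2\pi T)^{-1}\sum_t\mathbb E(\Sigma_t^{-1})_{jj}$. In particular, i.i.d. Gaussian returns have $D_j\le\sqrt{v_j/(2\pi)}$.
- Suppose that the sample has a positive, continuously differentiable joint density $F$. Then $D_j^2\le I_j/(4T)$, where $I_j=\mathbb E(\sum_t\partial\log F/\partial f_{jt})^2$ is the Fisher information about the level of factor $j$. This allows heavy tails and serial dependence.

The last assumption concerns a sequence of markets, in which $p$ and the return distribution may change as $T\to\infty$. It is used only in Proposition 3.

**Assumption 3.** For a fixed $\lambda>0$, with probability tending to one, $S\succeq\lambda I$ and $\max_jS_{jj}\le2$. In addition, $T\|\bar f-Sb^*\|^2=O_p(p)$.

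This holds in any fixed market whose first two sample moments are $\sqrt T$-consistent. It also holds for i.i.d. Gaussian returns if $\limsup p/T<1$, $\mathrm{SR}$ is bounded, and the smallest eigenvalue of $\Sigma$ is bounded away from zero (Appendix A.6).

### 2.3 Econometric Properties

#### 2.3.1 A uniform bound

**Proposition 1.** *(Uniform posterior concentration) There are absolute constants $C$ and $\rho_0$ such that, under Assumptions 1 and 2, if $\rho\ge\rho_0$, then for every $j$*

$$\mathbb E\,H(\gamma_j)\ \le\ \frac{2\pi^2}{3}\Big(1+\frac{C\log L}{L}\Big)\frac{D_j}{\sqrt L}+\frac{C\sqrt K}{L}. \tag{2}$$

*If $\varepsilon$ denotes the right side with $\bar D$ in place of $D_j$, then*

$$\mathbb E\,\mathcal E\le\frac{\varepsilon}{\log2},\qquad \mathbb E[1-\Pi_{\max}]\le p\,\varepsilon. \tag{3}$$

The intuition is as follows. The posterior includes a factor when its partial $t$-statistic exceeds roughly $\sqrt L$. Near that hurdle, the log odds of inclusion move at speed $\sqrt L$. The posterior therefore hesitates only within a window of width about $1/\sqrt L$, and no risk price can make a noisy statistic land there often.

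#### 2.3.2 Consistency with a growing set of factors

A bound in the opposite direction holds for every data set.

**Proposition 2.** *(A floor on model uncertainty) If $\hat\lambda>0$ is the smallest eigenvalue of the sample correlation matrix, then*

$$\mathcal E\ \ge\ \tfrac12\exp\{-4\max(1,\hat\rho)/\hat\lambda\}.$$

The two bounds lead to our main result. Let $d(\gamma)=|\gamma\,\triangle\,\gamma^*|$ be the number of misclassified factors. Let

$$w=\#\{j:\ 0<\lambda T(b_j^*)^2<16L\}$$

be the number of weak risk prices.

**Proposition 3.** *(A necessary and sufficient condition) Suppose that Assumptions 1–3 hold, with $K$ and $\bar D$ bounded, as $T\to\infty$.*

1. *$\mathcal E\xrightarrow{p}0$ if and only if $\rho\to\infty$.*
2. *If $\rho\to\infty$, then $\langle d(\gamma)\rangle\le2w+O_p(p/L)$.*
3. *If $\langle d(\gamma)\rangle/p\xrightarrow{p}0$, then $\rho\to\infty$.*

*Assumption 2 is needed only for the "if" statement in part 1.*

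For example, consider the Gaussian markets described after Assumption 3, with $\mathrm{SR}$ also bounded away from zero. Then $\mathcal E\xrightarrow{p}0$ exactly when $p=o(T)$, however the Sharpe ratio is divided among the factors.

#### 2.3.3 Omitted factors

Take a fixed market with $\mu\ne0$ that satisfies Assumptions 1 and 3, with $K$ bounded. Then $w=0$ for large $T$. Since $1-\Pi(\gamma^*)\le\langle d(\gamma)\rangle$, part 2 gives

$$\Pi(\gamma^*)\xrightarrow{p}1,\qquad \mathcal E\xrightarrow{p}0 .$$

For Gaussian returns without omitted factors, this is Proposition 5 of HS. With omitted factors, it shows that the limiting contamination of $\mathcal E$ is zero. This fixed-market case agrees with the general theory of misspecified posteriors (Berk, 1966; Rossell, 2022).

Propositions 6 and 7 of HS need a qualification, because an omitted factor can cancel a risk price exactly. Let factors 0, 1, and 2 be i.i.d. Gaussian over time with unit variances. Give factors 0 and 1 correlation $1/2$, and let factor 2 be independent of both. Let the true risk prices be $(-2a,a,a)$ with $a\neq0$, so that $\mu_1=0$ and $\mu_2=a$.

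- With candidates $\{1,2\}$, we have $\gamma^*=\{2\}$. The inclusion probability of the true factor 1 tends to zero, whereas their Proposition 6 gives the limit one.
- With candidate 1 alone, $\rho=0$. Thus $\mathcal E$ does not vanish, whereas the bound in their Proposition 7 equals zero.

#### 2.3.4 Sharpness

Let $\mathcal G$ be the class of i.i.d. Gaussian markets with given $(T,p,\rho)$ and $\max_jv_j\le v$. The symbol $\asymp$ denotes equality up to absolute constant factors.

**Proposition 4.** *(Exact worst-case rates)*

1. *For $p\ge3$, $v\ge1$, $\rho$ above an absolute constant, and $T\ge p\rho$,*
$$\sup_{\mathcal G}\mathbb E\,\mathcal E\asymp\min\{1,\sqrt{v/L}\},\qquad \sup_{\mathcal G}\mathbb E[1-\Pi_{\max}]\asymp\min\{1,p\sqrt{v/L}\}.$$
2. *Over the class defined by Assumptions 1 and 2, the constant $2\pi^2/3$ cannot be lowered, either in (2) or in the bound on $\mathbb E\,\mathcal E$ in (3).*

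Fix $v$ and $\mathrm{SR}\in(0,1]$, and let $3\le p=o(T)$. The normalized entropy then vanishes uniformly over $\mathcal G$. By part 1, the stronger property $\Pi_{\max}\xrightarrow{p}1$ holds uniformly if and only if $p=o(\sqrt{\log T})$.

## 3 Conclusions

Under the assumptions of Proposition 3, the model uncertainty measure of HS vanishes exactly when the signal per candidate diverges. Once that signal is large, neither omitted factors nor weak risk prices can keep the measure elevated. A low reading therefore does not certify that the selected model is correct.

Conversely, if the signal per candidate stays bounded, the measure does not vanish even when a true model is among the candidates. This case is relevant in practice: three years of data, 14 factors, and an annualized Sharpe ratio of two give $\rho=6/7$. We have not optimized $\rho_0$, and Proposition 1 does not apply at such values.

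## Appendix A Proofs

### A.1 Preliminary lemmas

Let $h(q)=-q\log q-(1-q)\log(1-q)$. It satisfies

$$2\log2\cdot\min(q,1-q)\le h(q)\le2\sqrt q .$$

For $j\notin\gamma$, block inversion gives

$$Q_{\gamma\cup j}=Q_\gamma+z_{j,\gamma}^2,\qquad z_{j,\gamma}=\frac{\sqrt T(\bar f_j-S_{j\gamma}S_\gamma^{-1}\bar f_\gamma)}{(S_{jj}-S_{j\gamma}S_\gamma^{-1}S_{\gamma j})^{1/2}}. \tag{A.1}$$

Hence $R_\gamma=Q-Q_\gamma$ lies in $[0,Q]$. Given $u$ and the set $\gamma$ of other included factors, the posterior odds of including $j$ are

$$\sqrt u\,\exp\{(1-u)z_{j,\gamma}^2/2\}. \tag{A.2}$$

**Lemma A.1.** *If $\hat\rho\ge10$, then for every model $\gamma^\circ$,*

$$\big\langle uQ/4+R_\gamma/2+p_\gamma\log\hat\rho\big\rangle\le R_{\gamma^\circ}+p_{\gamma^\circ}\log\hat\rho+15p .$$

*In particular, $\langle u\rangle\le4(\log\hat\rho+15)/\hat\rho$ and $\langle R_\gamma\rangle\le2p(\log\hat\rho+15)$.*

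*Proof.* The posterior density is $e^{-W/2}/Z$, where $W=uQ+(1-u)R_\gamma+p_\gamma\log(1/u)$ and $Z$ is the normalizing constant. Put $s=\hat\rho/10\ge1$ and $k=p_{\gamma^\circ}$. Keeping only $\gamma=\gamma^\circ$ and $u\le1/s$ gives

$$Z\ge e^{-(10p+R_{\gamma^\circ})/2}\,\frac{s^{-k/2-1}}{k/2+1}.$$

Thus $-2\log Z\le R_{\gamma^\circ}+(k+2)\log s+11p$.

The function $2^{-p}se^{-su}$ has total mass at most one on the space of $(\gamma,u)$. By Jensen's inequality, $\langle\log(2^{-p}se^{-su}Ze^{W/2})\rangle\le0$. Therefore

$$\langle W-2su\rangle\le R_{\gamma^\circ}+k\log s+(11+2\log2)p .$$

Since $\log y\le y/e$, we have $p_\gamma\log(1/u)\ge p_\gamma\log s-psu/e$. Since $R_\gamma\le Q$, we have $uQ+(1-u)R_\gamma\ge uQ/2+R_\gamma/2$. Finally, $(2+p/e)s\le Q/4$. Together these give

$$W-2su\ge uQ/4+R_\gamma/2+p_\gamma\log s .$$

Replacing $\log s$ by $\log\hat\rho$ costs at most $p\log10$, and $11+2\log2+\log10<15$. The last two claims follow by taking the full model as $\gamma^\circ$. □

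**Lemma A.2.** *Let $r=\max(1,\hat\rho)$. Then $\Pi(u<t)\le4r^2t$ for all $t>0$.*

*Proof.* By (A.2), $\langle p_\gamma\mid u\rangle\ge p\sqrt u/2$. The logarithmic derivative of the marginal density of $u$ is therefore

$$\frac{\langle p_\gamma\mid u\rangle}{2u}-\frac{\langle Q_\gamma\mid u\rangle}{2}\ge\frac{p}{4\sqrt u}-\frac Q2 .$$

So the density is nondecreasing on $(0,1/(4r^2)]$, which implies the claim. □

**Lemma A.3.** *Under Assumption 1, if $\rho>0$, then $\mathbb P(\hat\rho<\delta\rho)\le4K/\rho+4\delta$ for all $\delta>0$.*

*Proof.* Cauchy–Schwarz gives $Q\ge T(b^{*\top}\bar f)^2/(b^{*\top}Sb^*)$. By Chebyshev's inequality, $\mathbb P(b^{*\top}\bar f<\mathrm{SR}^2/2)\le4K/(p\rho)$. Since $\mathbb ES\preceq\Sigma$, Markov's inequality gives $\mathbb P(b^{*\top}Sb^*>\mathrm{SR}^2/(4\delta))\le4\delta$. Outside these two events, $Q\ge\delta T\,\mathrm{SR}^2$. □

We also use Theorem II.13 of Davidson and Szarek (2001). For an $m\times n$ matrix of independent standard normals with $m\ge n$, with probability at least $1-2e^{-t^2/2}$,

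$$\text{all singular values lie in }[\sqrt m-\sqrt n-t,\ \sqrt m+\sqrt n+t]. \tag{A.3}$$

### A.2 Proof of Proposition 1

Let $\eta(o)=h(o/(1+o))$ be the binary entropy at odds $o$. With $q=o/(1+o)$, the ratio $\eta(o)/o=(1-q)h(q)/q$ is decreasing. Hence $\eta$ is subadditive. Moreover,

$$\int_{\mathbb R}\eta(e^s)\,ds=\int_0^1\frac{h(q)}{q(1-q)}\,dq=2\int_0^1\frac{-\log q}{1-q}\,dq=\frac{\pi^2}{3}. \tag{A.4}$$

Fix $j$. Set $u_0=L^5/\rho$, $\tau=(L-9\log L)^{1/2}$, and $\kappa=(1-u_0)\tau$.

*Step 1: an exceptional set.* Let $\mathcal B$ be the set of $(\gamma,u)$ such that $j\in\gamma$ and either $u>u_0$ or $|z_{j,\gamma\setminus j}|<\tau$. By (A.2),

$$\Pi(\mathcal B)\le\Pi(u>u_0)+\sqrt{u_0}\,e^{\tau^2/2}=\Pi(u>u_0)+L^{-2}.$$

If $\hat\rho\ge\rho/L^2$, Lemma A.1 and Markov's inequality give $\Pi(u>u_0)\le4(L+15)/L^3$. Lemma A.3 with $\delta=L^{-2}$ then yields $\mathbb E\,\Pi(\mathcal B)=O(K/L^2)$. Consequently,

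$$\mathbb E\,h(\Pi(\mathcal B))\le2\sqrt{\mathbb E\,\Pi(\mathcal B)}=O(\sqrt K/L). \tag{A.5}$$

*Step 2: splitting the odds.* Condition on $\mathcal F_j$, and let $x=x_j$ vary. By (A.1), for $\gamma\not\ni j$,

$$z_{j,\gamma}(x)=a_\gamma(x-c_\gamma),$$

where $a_\gamma\ge1$ and $c_\gamma$ are $\mathcal F_j$-measurable. Let $\nu$ be the posterior of $(\gamma,u)$ given $j\notin\gamma$. It depends only on $S$ and $\bar f_{-j}$, so it does not vary with $x$. Define

$$O_\pm(x)=\int\mathbf 1\{u\le u_0,\ \pm z_{j,\gamma}(x)\ge\tau\}\,\sqrt u\,e^{(1-u)z_{j,\gamma}(x)^2/2}\,d\nu .$$

Given $\mathcal B^c$, the posterior odds of $\gamma_j=1$ are $O_+(x_j)+O_-(x_j)$. Given $\mathcal B$, we have $\gamma_j=1$. The chain rule for entropy and the subadditivity of $\eta$ give

$$H(\gamma_j)\le h(\Pi(\mathcal B))+\eta(O_+(x_j))+\eta(O_-(x_j)). \tag{A.6}$$

*Step 3: each part changes quickly.* Let $\delta>0$. If $z_{j,\gamma}(x)\ge\tau$, then $z_{j,\gamma}(x+\delta)\ge\tau$ and $z_{j,\gamma}(x+\delta)^2\ge z_{j,\gamma}(x)^2+2\tau\delta$. Hence

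$$O_+(x+\delta)\ge e^{\kappa\delta}O_+(x).$$

For any bounded interval $J$, the set $\{x:\log O_+(x)\in J\}$ thus has measure at most $|J|/\kappa$. Apply this to the intervals $\{s:\eta(e^s)>t\}$ and integrate over $t>0$. By (A.4),

$$\int\eta(O_+(x))\,dx\le\frac{\pi^2}{3\kappa}.$$

Reflection gives the same bound for $O_-$. Integrating against $\psi_j$ and taking expectations, we obtain $\mathbb E\,\eta(O_\pm(x_j))\le\pi^2D_j/(3\kappa)$.

Since $1/\kappa=L^{-1/2}(1+O(\log L/L))$, inequalities (A.5) and (A.6) prove (2). The bounds in (3) follow from

$$1-\Pi_{\max}\le-\log\Pi_{\max}\le H(\gamma)\le\sum_jH(\gamma_j).\qquad\square$$

### A.3 Proof of Proposition 2

Write $r=\max(1,\hat\rho)$, $z_j=z_{j,\gamma\setminus j}$, and $\omega_j=\Pi(\gamma_j=1\mid\gamma_{-j},u)$. Conditioning reduces entropy, so the chain rule gives $H(\gamma)\ge\sum_j\langle h(\omega_j)\rangle$.

Let $\beta=S_\gamma^{-1}\bar f_\gamma$. For $j\in\gamma$, block inversion gives $z_j^2=T\beta_j^2/(S_\gamma^{-1})_{jj}\le T\beta_j^2S_{jj}$. Also,

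$$Q_\gamma=T\beta^\top S_\gamma\beta\ge\hat\lambda T\sum_{j\in\gamma}\beta_j^2S_{jj}.$$

Therefore

$$\frac1p\sum_j\langle\omega_jz_j^2\rangle=\frac1p\Big\langle\sum_{j\in\gamma}z_j^2\Big\rangle\le\frac r{\hat\lambda}.$$

Draw $j$ uniformly, and independently draw $(\gamma,u)$ from $\Pi$. By Markov's inequality and Lemma A.2, with probability at least $1/2$ we have both $\omega_jz_j^2\le4r/\hat\lambda$ and $\sqrt u\ge1/(4r)$.

On this event, either $\omega_j\le1/2$ or $z_j^2\le8r/\hat\lambda$. In both cases the logarithm of the odds (A.2) is at most $4r/\hat\lambda$. It is also at least $-\log(4r)\ge-4r/\hat\lambda$, because $\hat\lambda\le1$. Hence $h(\omega_j)\ge(\log2)\,e^{-4r/\hat\lambda}$ on the event, and the result follows. □

### A.4 Proof of Proposition 3

Let $\hat b=S^{-1}\bar f$ and $N=T(\hat b-b^*)^\top S(\hat b-b^*)$. We work on the event in Assumption 3. There $\hat\lambda\ge\lambda/2$ and

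$$N\le T\|\bar f-Sb^*\|^2/\lambda=O_p(p).$$

Since $Q\le2N+2Tb^{*\top}Sb^*$ and $\mathbb ES\preceq\Sigma$,

$$\hat\rho=O_p(1+\rho). \tag{A.7}$$

*Part 1.* If $\rho\to\infty$, apply Proposition 1. Otherwise $\rho$ is bounded along a subsequence. Along it, (A.7) and Proposition 2 give $1/\mathcal E=O_p(1)$, so $\mathcal E$ does not vanish.

*Part 2.* By (A.7) and Lemma A.3, $\hat L=\log\hat\rho$ lies in $[L/2,2L]$ with probability tending to one. Completing the square shows that

$$R_\gamma=\min\{T(\hat b-b)^\top S(\hat b-b):\ b_j=0\text{ for }j\notin\gamma\}.$$

In particular, $R_{\gamma^*}\le N$. Let $m_\gamma=|\gamma^*\setminus\gamma|$. The triangle inequality in the norm defined by $S$ gives

$$R_\gamma\ge\tfrac12\lambda T\sum_{j\notin\gamma}(b_j^*)^2-N\ge8L(m_\gamma-w)_+-N\ge4\hat L(m_\gamma-w)-N .$$

Also, $p_\gamma-p_{\gamma^*}=d(\gamma)-2m_\gamma$. Substitute these facts into Lemma A.1 with $\gamma^\circ=\gamma^*$. The terms in $m_\gamma$ cancel, leaving

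$$\hat L\langle d(\gamma)\rangle\le2\hat Lw+\tfrac32N+15p .$$

*Part 3.* Subadditivity of entropy and concavity of $h$ give $H(\gamma)/p\le h(\langle d(\gamma)\rangle/p)$. Thus $\mathcal E\xrightarrow{p}0$, and part 1 applies. □

### A.5 Proof of Proposition 4

**Part 1.** The upper bounds follow from Proposition 1 with $K=1$ and $D_j\le\sqrt{v/(2\pi)}$. For the lower bounds we may assume $v\le L$, because $\mathcal G$ grows with $v$. Below, $c$ denotes positive absolute constants, and $o(1)$ terms vanish as $\rho\to\infty$ uniformly in $(T,p,v)$.

*Step 1: the market.* Divide factors $2,\dots,p$ into $n=\lfloor(p-1)/2\rfloor\ge p/4$ pairs $(i,k)$. Give any leftover factor mean zero. These blocks and factor 1 are mutually independent, and all variances equal one.

- *Case I* ($v\ge10$). Each pair has correlation $1-1/v$ and means $\mu_i=\mu_k=2\sqrt{L/T}$.
- *Case II* ($v<10$). Each pair is uncorrelated, with $\mu_i=\sqrt{L/T}$ and $\mu_k=2\sqrt{L/T}$.

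In both cases all $v_j\le v$, and the pairs contribute at most $4pL$ to $T\,\mathrm{SR}^2$. Choose $\mu_1>0$ so that $T\,\mathrm{SR}^2=p\rho$. Then $T\mu_1^2=(1-o(1))p\rho$.

Let $\Omega$ be the covariance matrix of factors $2,\dots,p$. Regress these factors on a constant and factor 1. Let $y$ be $\sqrt T$ times the vector of intercepts, and let $\tilde S$ be the residual covariance matrix with divisor $T$. Write $Q_1=Q_{\{1\}}$. Given the path of factor 1,

$$y\sim\mathcal N\big(\sqrt T\mu_{-1},(1+Q_1/T)\Omega\big),\qquad T\tilde S\sim\text{Wishart}(\Omega,T-2).$$

For $A\subseteq\{2,\dots,p\}$, we have $Q_{\{1\}\cup A}=Q_1+y_A^\top\tilde S_A^{-1}y_A$. Define $q_A=y_A^\top\Omega_A^{-1}y_A$, which is additive across blocks.

*Step 2: a likely event.* Let $G_1=\{p\rho/2\le Q_1\le2p\rho\}$. Chebyshev's inequality gives $\mathbb P(G_1^c)=O(1/\rho)$, and on $G_1$ we have $1+Q_1/T\le3$. Let $G$ be the part of $G_1$ on which:

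- (a) $y^\top\Omega^{-1}y$ and $T\bar f_{-1}^\top\Omega^{-1}\bar f_{-1}$ are at most $p\rho^{1/8}$;
- (b) $\|\Omega^{-1/2}\tilde S\Omega^{-1/2}-I\|\le\rho^{-1/4}$;
- (c) in Case II, $y_k^2\ge3.5L$ in at least half of the pairs.

Given a path in $G_1$, both statistics in (a) have mean $O(pL)$, so Markov's inequality applies. For (b), use (A.3) with $t=\rho^{1/8}$ and $T\ge p\rho$. For (c), each pair fails with probability at most $e^{-cL}$, and Markov's inequality applies to the number of failures. Hence $\mathbb P(G^c)\le\rho^{-c}$.

*Step 3: comparison with a product measure.* Work on $G$. Then $\rho/2\le\hat\rho\le3\rho$, and for every $A$,

$$|Q_{\{1\}\cup A}-Q_1-q_A|\le2p\rho^{-1/8}.$$

Since $S_{-1}\succeq\tilde S\succeq\Omega/2$, a model without factor 1 has $Q_\gamma\le2p\rho^{1/8}$ and hence $R_\gamma\ge p\rho/4$. Put $\ell=\log(1/u)$. Lemmas A.1 and A.2 and Markov's inequality show that

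$$\Pi(1\in\gamma,\ L/2\le\ell\le3L)=1-o(1).$$

For $\ell$ in this range, let $\Pi_u$ be the posterior of $A=\gamma\setminus\{1\}$ given $u$ and $1\in\gamma$. Thus

$$\Pi_u(A)\propto\exp\{[(1-u)(Q_{\{1\}\cup A}-Q_1)-\ell|A|]/2\}.$$

Let $\Pi_u^0(A)\propto\exp\{(q_A-\ell|A|)/2\}$, a product measure across blocks. The two exponents differ by at most $2p\rho^{-1/8}$, so

$$\Pi_u(A)\le e^{4p\rho^{-1/8}}\,\Pi_u^0(A). \tag{A.8}$$

*Step 4: locating $u$.* In Case I, set $U=\{1\in\gamma,\ L/2\le\ell\le3L\}$. In Case II, set $U=\{1\in\gamma,\ |\ell-L|\le7\}$. We claim that $\Pi(U)\ge1/2$ on $G$. Only Case II remains to be checked.

For $\ell\in[L/2,3L]$, the measure $\Pi_u^0$ omits the factors in (c) independently, each with probability at most $e^{-L/4}$. Hence

$$\Pi_u(|A|<n/4)\le e^{4p\rho^{-1/8}}\,2^ne^{-nL/16}=o(1).$$

Given a model $\gamma\ni1$ with $p_\gamma\ge n/4$, the density of $u$ is proportional to $u^{p_\gamma/2}e^{-uQ_\gamma/2}$ on $(0,1)$. It increases on $(0,1/(48\rho))$, and its mean is at most $(p_\gamma+2)/Q_\gamma\le4/\rho$. So $u\in[1/(480\rho),40/\rho]$ with conditional probability at least $0.8$. This proves the claim.

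*Step 5: tied pairs.* Call a pair *tied* if

- in Case I, $|(y_i+y_k)/2-2\sqrt L|\le1$ and $|y_i-y_k|\le L^{-1/2}$;
- in Case II, $|y_i-\sqrt L|\le L^{-1/2}$.

Condition on a path of factor 1 in $G_1$. In Case I, the average and the difference are independent normals, with means $2\sqrt L$ and $0$ and variances at most $3$ and $6/v$. In Case II, $y_i$ has mean $\sqrt L$ and variance at most $3$. In both cases the number $M$ of tied pairs is therefore binomial, with mean $m\ge cp\sqrt{v/L}$.

Consider a tied pair and a value of $u$ allowed by $U$. In Case I, both $y_i^2$ and $y_k^2$ equal $(4+o(1))L>\ell$, and $|y_i^2-y_k^2|\le5$. Furthermore,

$$q_{\{i,k\}}-y_i^2=\frac{(y_k-y_i+y_i/v)^2}{1-(1-1/v)^2}\le\Big(\frac{y_i}{\sqrt v}+1\Big)^2\le(0.4+o(1))L<\ell .$$

The most likely subset of the pair under $\Pi_u^0$ is thus a singleton, and the other singleton has at least $e^{-5/2}$ times its weight. In Case II, the log odds $(y_i^2-\ell)/2$ of including $i$ lie in $[-5,5]$.

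In either case, no subset of the pair has probability above $e^{-c_1}$, where $c_1=\log(1+e^{-5})$. By (A.8),

$$\max_A\Pi_u(A)\le\exp(4p\rho^{-1/8}-c_1M). \tag{A.9}$$

*Step 6: conclusion.* On $G$, inequality (A.9) and $\Pi(U)\ge1/2$ give

$$H(\gamma)\ge H(\gamma\mid u,\gamma_1)\ge\tfrac12(c_1M-4p\rho^{-1/8}).$$

Also, $\mathbb E[M\mathbf 1_G]\ge\mathbb E[M\mathbf 1_{G_1}]-n\,\mathbb P(G^c)\ge cp\sqrt{v/L}$. Hence $\mathbb E\,\mathcal E\ge c\sqrt{v/L}$.

For the second bound, the Paley–Zygmund inequality shows that $M>m/2$ with conditional probability at least $m/(4(1+m))$. The event $G\cap\{M>m/2\}$ therefore has probability at least $c\min\{1,p\sqrt{v/L}\}$. On it, $M\ge1$ and $4p\rho^{-1/8}\le c_1M/2$. Then (A.9) gives $1-\Pi_{\max}\ge(1-e^{-c_1/2})/2$, which completes part 1.

**Part 2.** Fix $p\ge2$, and let $\phi$ be the standard normal density. Take $f_t=\theta/\sqrt T+e_t$, with $e_t$ i.i.d. $\mathcal N(0,I)$. Set $\theta_1=\sqrt{p\rho}$. For $j\ge2$, set $\theta_j=\pm\sqrt L$, using independent fair signs that are drawn once for the whole sample, independently of the $e_t$. Rescaling to unit variances affects nothing below.

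This market has $T\,\mathrm{SR}^2=p\rho$ and $K=1$. Each $\bar f_j$ is independent of $(S,\bar f_{-j})$, and $\mathbb ES_{jj}\le1$. Thus $D_1\le\phi(0)$, and $D_j\le(\phi(0)+\phi(\sqrt L))/2$ for $j\ge2$. As $L\to\infty$,

$$\sum_jD_j\le\frac{p+1}{2}\,\phi(0)+o(1). \tag{A.10}$$

First let $T\to\infty$ with $\rho$ fixed. Then $S\xrightarrow{p}I$, while the law of $y=\sqrt T\bar f=\theta+\xi$, with $\xi\sim\mathcal N(0,I)$, does not change. Entropy is bounded and continuous in $(y,S)$. So $\mathbb EH(\gamma)\to\mathbb EH_\infty$, where $H_\infty$ is computed from $Q_\gamma=\sum_{i\in\gamma}y_i^2$. By symmetry, we may take all signs positive when computing $\mathbb EH_\infty$.

Now let $L\to\infty$. Fix $j\ge2$ and nonzero values of $\xi_i$ for $i\ne j$, and put $\xi_j=s/\sqrt L$. Models without factor 1 have $Q_\gamma=O(L)$, and their posterior probability vanishes. Models with factor 1 have $Q_\gamma\sim pe^L$. Integrating (1) over $u$ shows that, up to a common factor, their weights are

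$$(1+o(1))\,\Gamma(p_\gamma/2+1)\,(2/p)^{p_\gamma/2}\prod_{i\in\gamma\setminus\{1\}}e^{(y_i^2-L)/2}.$$

Here $(y_j^2-L)/2\to s$, while $y_i^2-L\to\pm\infty$ for $i\notin\{1,j\}$. Hence $H_\infty\to\eta(e^{s+a})$, where the constant $a$ depends only on $p$ and the signs of these $\xi_i$.

Partition the sample space according to which $j\ge2$ minimizes $|\xi_j|$. On the $j$th part, change variables to $s=\sqrt L\,\xi_j$. Fatou's lemma and (A.4) give

$$\liminf_{L\to\infty}\sqrt L\;\mathbb EH_\infty\ge(p-1)\,\phi(0)\,\frac{\pi^2}{3}.$$

Comparing this with (A.10), any valid leading constant is at least $\frac{p-1}{p+1}\cdot\frac{2\pi^2}{3}$. Since $p$ is arbitrary, the result follows. □

### A.6 Verification of the examples in Section 2.2

*Assumption 2.* Let $\mathcal F_j$ be generated by the demeaned sample and $\bar f_{-j}$. Given $\mathcal F_j$, only a common shift of all observations on factor $j$ remains free. If $\psi$ is the conditional density of $\bar f_j$, then $\|\psi_j\|_\infty=\sqrt{S_{jj}/T}\,\|\psi\|_\infty$. Cauchy–Schwarz and $\mathbb ES_{jj}\le1$ give

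$$D_j^2\le T^{-1}\,\mathbb E\|\psi\|_\infty^2 .$$

In the first example, add the latent process to $\mathcal F_j$. Then $\psi$ is normal with precision $\sum_t(\Sigma_t^{-1})_{jj}$, which gives the stated bound.

In the second example, $\psi'/\psi=\sum_t\partial\log F/\partial f_{jt}$. Since

$$\|\psi\|_\infty\le\tfrac12\int|\psi'|=\tfrac12\,\mathbb E\big[|\psi'/\psi|\ \big|\ \mathcal F_j\big],$$

Jensen's inequality gives $\mathbb E\|\psi\|_\infty^2\le I_j/4$.

*Assumption 3 for i.i.d. Gaussian returns.* Here $TS$ is Wishart$(\Sigma,T-1)$ and independent of $\bar f$. If $\limsup p/T<1$, then (A.3) with $t=T^{1/4}$ gives $S\succeq c\Sigma$ for some $c>0$, with probability tending to one. The same bound for single columns, together with a union bound, gives $\max_jS_{jj}\le2$.

Finally, $(Sb^*)_j$ has mean $(1-1/T)\mu_j$ and variance $(T-1)(\mathrm{SR}^2+\mu_j^2)/T^2$. Since $\mu_j^2\le\mathrm{SR}^2$,

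$$\mathbb E\,T\|\bar f-Sb^*\|^2\le p(1+3\,\mathrm{SR}^2).\qquad\square$$
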